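\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Chaos in coherent fractional embeddings]{Chaos in coherent fractional embeddings and a characterization of Newton's equation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A fractional embedding of Lagrangian mechanics is coherent when it commutes with the least action principle, and coherent embeddings are known for general kernels. We ask whether some kernel also preserves the absence of chaos in one degree of freedom. We work on the whole time axis, with difference kernels. For the coherent embedding by generalized fractional integrals, we show that every nonzero kernel that is square-integrable with an exponential weight admits a smooth, uniformly convex potential whose motions have positive topological entropy. For kinetic operators whose symbol is real and even, vanishes at the origin, grows like a positive power and satisfies Mikhlin-type bounds, we obtain a complete classification. Either the equation of motion is Newton's, or some polynomial potential produces positive entropy, asymmetric periodic motions, and distinct motions with the same position and velocity. No positivity or monotonicity of the kernel is assumed.
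\end{abstract}

\maketitle

\section{Introduction}

Fractional operators entered the calculus of variations with Riewe's attempt to give frictional forces a Lagrangian \cite{Riewe}. One may replace $d/dt$ by a fractional operator either in the action or in the equation of motion, and the two procedures usually lead to different equations. Cresson \cite{Cresson} calls such a replacement an \emph{embedding}, and calls it \emph{coherent} when the two equations agree. Odzijewicz, Malinowska and Torres \cite{OMT} found a large family of coherent embeddings, given by antisymmetric fractional integrals with a general kernel.

Coherence concerns the form of an equation, and leaves open whether its solutions behave like those of a mechanical system. The first test is a particle with one degree of freedom. Every bounded solution of Newton's equation $y''+U'(y)=0$ is determined by its position and velocity, and is symmetric about each of its turning points. Chaos is impossible, whatever the potential. Since \cite{OMT} leaves the kernel free, it is natural to ask: \emph{for which kernels does the embedded mechanics pass this test?}

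The literature gives partial evidence in both directions. Translation-invariant nonlocal Euler--Lagrange equations have a conserved energy \cite{BakkerScheel,CabreSola,HerediaLlosa}. For two special equations involving the half-Laplacian, all bounded solutions are known and have the classical shapes \cite{AmickToland,Toland}. Whether this is so for $(-\Delta)^su=f(u)$ on the line is recorded as open by Cabr\'e, Csat\'o and Mas \cite[Section~1.1]{CCM}. On the other hand, Dipierro, Patrizi and Valdinoci \cite{DPV} obtained chaotic orbits of nonlocal equations whose potential depends explicitly on the independent variable. Chaos near a saddle-focus is classical for Hamiltonian differential equations in dimension four \cite{BuffoniSere,Devaney}, and multibump states are known for particular oscillating kernels \cite{Laing}.

Here we answer the question for two broad classes of translation-invariant operators on the whole time axis. For the embedding of \cite{OMT}, every nonzero difference kernel that is square-integrable with an exponential weight fails the test, even with a uniformly convex potential (Theorem~\ref{thm:K}). Among the kinetic operators of positive order of Definition~\ref{def:symbol}, only the multiples of $-d^2/dt^2$ pass it (Theorem~\ref{thm:rigid}). Thus, within that class, each of three properties characterizes Newton's equation: absence of chaos, symmetry of periodic motions, and determination by position and velocity. The class includes generalized Caputo kinetic energies with sign-changing kernels (Corollary~\ref{cor:B}). It also includes $(-\Delta)^s$, so the question in \cite{CCM} has a negative answer. In all our results the potential is constructed from the kernel. We make no claim about a potential given in advance, or about problems on a bounded interval.

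The two theorems need different arguments. The first adapts the saddle-focus mechanism to rough kernels, by a reduction in the style of Nehari \cite{Nehari}. For the second we let a harmonic oscillation graze a thin layer of the potential. The successive contacts interact through the difference between the Green function of the operator and that of Newton's equation, sampled at the turning points. We show that these samples vanish at arbitrarily high frequencies only for Newton's equation, and that any nonzero sequence of samples can store binary words. The last step is close in spirit to the anti-integrable limit of \cite{Aubry}.

Section~\ref{sec:basic} contains the definitions and two auxiliary lemmas. The main results are proved in Section~\ref{sec:main}, and Section~\ref{sec:ex} applies them to particular kernels.

\section{Basic notions}
\label{sec:basic}

We write $\hat u(\xi)=\int u(t)e^{-i\xi t}dt$, and $b(D)$ for the Fourier multiplier with symbol $b$. The following are the operators of \cite{OMT}, with a difference kernel and infinite endpoints.

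\begin{definition}[Generalized fractional operators]
Let $k$ be a real function on $(0,\infty)$ and $P=\langle-\infty,t,\infty,p,q\rangle$, with $(p,q)\in\RR^2\setminus\{0\}$. The generalized fractional integral is
\[
K_Py(t)=p\int_{-\infty}^tk(t-\tau)y(\tau)\,d\tau+q\int_t^\infty k(\tau-t)y(\tau)\,d\tau=(\kappa*y)(t),
\]
where $\kappa(t)=pk(t)$ for $t>0$ and $\kappa(t)=qk(-t)$ for $t<0$. The integrals may be improper. The generalized Caputo derivative is $B_Py=K_Py'$.
\end{definition}

For a linear operator $T$, the Euler--Lagrange equation of the Lagrangian $F(y,Ty)$ is $\partial_1F+T^*\partial_2F=0$, while the direct embedding of the classical equation is $\partial_1F-T\partial_2F=0$. The two agree when $T^*=-T$. This is the case for $K_P$ with $q=-p$, which is the embedding of \cite{OMT}, and for $B_P$ with $q=p$.

For $q=-p$, the Lagrangian $\frac12(K_Py)^2-V(y)$ leads to
\begin{equation}
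\label{eq:K}
K_PK_Py+V'(y)=0 .
\end{equation}
For any $P$, the Lagrangian
\begin{equation}
\label{eq:LB}
\tfrac12\lambda_1(y')^2+\tfrac12\lambda_2(B_Py)^2-U(y)
\end{equation}
leads to
\begin{equation}
\label{eq:m}
m(D)y=U'(y),
\end{equation}
with $m(\xi)=\lambda_1\xi^2+\lambda_2\xi^2|\hat\kappa(\xi)|^2$. We study \eqref{eq:m} for the following symbols.

\begin{definition}[Admissible symbol]
\label{def:symbol}
An even continuous function $m:\RR\to\RR$, smooth away from $0$, is \emph{admissible of order} $\sigma>0$ if $m(\xi)/\xi^\sigma$ has a finite positive limit as $\xi\to\infty$ and, for some $\varepsilon\in(0,1)$ and all $j\ge0$,
\[
|\xi^jm^{(j)}(\xi)|\le C_j\xi^{\varepsilon}\quad(0<\xi\le1),\qquad
|\xi^jm^{(j)}(\xi)|\le C_j\xi^{\sigma}\quad(\xi\ge1).
\]
\end{definition}

\begin{definition}[Motions and chaos]
A \emph{motion} is a bounded continuous solution on $\RR$. For \eqref{eq:m} this means that $\int y\,m(D)\eta=\int U'(y)\eta$ for all Schwartz functions $\eta$. An equation is \emph{chaotic} if time translation has positive topological entropy on some invariant set of motions that is compact for locally uniform convergence.
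\end{definition}

\begin{remark}
\label{rem:entropy}
Lemma~\ref{lem:mult} below gives $m(D)\eta\in L_1$. Hence translates, reflections, and locally uniform limits of uniformly bounded motions are motions. The same holds for \eqref{eq:K} when $k\in L_1$. To prove chaos it therefore suffices to find $\delta,C>0$ and a uniformly bounded equicontinuous family of motions with the following property: for every $N$ it has $2^N$ members, any two of which differ by at least $\delta$ somewhere in $[0,CN]$. The closure of the set of translates of this family is then the required compact set.
\end{remark}

\begin{lemma}
\label{lem:mult}
Let $b$ be continuous on $\RR$ and smooth away from $0$. Suppose that, for some $s\in\RR$, $\varepsilon\in(0,1)$ and all $j\ge0$,
\[
|\xi^j(b-b(0))^{(j)}|\le C_j|\xi|^\varepsilon\quad(0<|\xi|\le1),\qquad
|\xi^jb^{(j)}|\le C_j|\xi|^{-s}\quad(|\xi|\ge1).
\]
\begin{enumerate}
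\item[(a)] If $s>0$, then $b=\hat R$, where $R\in L_1$ is smooth away from $0$ and, with $s_0=\min(s,1/2)$,
\[
|R(t)|+|tR'(t)|\le C\min\left(|t|^{s_0-1},|t|^{-1-\varepsilon}\right).
\]
If $s>1$, then $R$ is continuous.
\item[(b)] If $0<s\le1$ and $|\xi|^sb(\xi)\to c>0$ as $|\xi|\to\infty$, then $R(t)/E_s(t)$ has a positive limit at $0$. Here $E_s(t)=|t|^{s-1}$ for $s<1$, and $E_1(t)=\log(1/|t|)$.
\item[(c)] For any $s$ and any Schwartz function $\eta$, the function $b(D)\eta$ and all its derivatives are integrable.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $b=b(0)\chi+\sum_{n\in\ZZ}b_n$, where $\chi\in C_c^\infty$ equals $1$ near $0$ and the $b_n$ come from a dyadic partition of unity. Integration by parts shows that the inverse transform $R_n$ of $b_n$ satisfies
\[
|R_n^{(j)}(t)|\le C_j\min(2^{n\varepsilon},2^{-ns})\,2^{n(j+1)}(1+2^n|t|)^{-j-2}.
\]
Summation gives the estimates in (a). For $s>1$ the function $b$ is integrable, so $R$ is continuous. Part (c) follows by applying (a) to $\xi^jb\hat\eta$.

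Part (b) is classical for the Bessel symbol $c(1+\xi^2)^{-s/2}$. After subtracting this symbol we have, in addition, $\|R_n\|_\infty=o(2^{n(1-s)})$ as $n\to\infty$. The geometric mean of the two bounds is $o(1)2^{n(1-s)}(1+2^n|t|)^{-1}$. Its sum over $n>0$ is $o(E_s(t))$ as $t\to0$, and the remaining terms are bounded.
\end{proof}

\begin{lemma}
\label{lem:lip}
Let $R\in L_1$, $f\in C^1$, and let $z$ be Lipschitz. If a bounded continuous function satisfies $y=z+R*f(y)$, then $y$ is Lipschitz and $y-z\in C^1$.
\end{lemma}

\begin{proof}
Let $L$ be a Lipschitz constant of $f$ on the range of $y$. Write $R=R_1+R_2$ with $R_1\in C_c^\infty$ and $L\|R_2\|_1\le1/2$. The differences $\Delta_hy=y(\cdot+h)-y$ satisfy $\|\Delta_hy\|_\infty\le C|h|+\frac12\|\Delta_hy\|_\infty$, so $y$ is Lipschitz. Then $(y-z)'=R*(f(y))'$ is continuous, being the convolution of an integrable function with a bounded one.
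\end{proof}

\section{Main results}
\label{sec:main}

Section~\ref{sec:K} treats the integral embedding \eqref{eq:K}. Section~\ref{sec:green} isolates a sequence that measures how far \eqref{eq:m} is from Newton's equation, and Section~\ref{sec:coding} turns that sequence into symbolic dynamics. The classification follows in Section~\ref{sec:rigid}.

A \emph{word} is an element of $\{0,1\}^{\ZZ}$. We denote by $w^\circ$ the word of period $7$ whose ones are at the positions $0,1,3$ modulo $7$. The distances between its ones are $1,2,4,1,2,4,\dots$, so no reflection preserves it.

\subsection{The coherent integral embedding}
\label{sec:K}

\begin{theorem}
\label{thm:K}
Let $q=-p\ne0$, and suppose that $0<\int_0^\infty e^{2\varepsilon t}k(t)^2dt<\infty$ for some $\varepsilon>0$. Then there is $V\in C^\infty(\RR)$, with $V''$ bounded between two positive constants, for which \eqref{eq:K} is chaotic and has a periodic $C^1$ motion with no axis of symmetry.
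\end{theorem}

\begin{proof}
\emph{Step 1: an oscillating Green function.}
Put $G=-\kappa*\kappa$. Since $\kappa$ is real and odd, $\hat G=|\hat\kappa|^2$ on $\RR$ and $\hat G(0)=0$. In the strip $|\operatorname{Im}\xi|<\varepsilon$, the function $\hat G$ is holomorphic and integrable on horizontal lines, and it tends to $0$ at infinity uniformly in smaller strips. Let $G_*=\max_\RR\hat G>0$. Choose $\varepsilon_0\in(0,\varepsilon)$ such that $|\hat G(i\eta)|<G_*$ for $|\eta|\le\varepsilon_0$.

Fix $\lambda>0$ slightly smaller than $1/G_*$. By the open mapping theorem and symmetry under conjugation, $1-\lambda\hat G$ has a zero with $0<\operatorname{Im}\xi<\varepsilon_0$. It has finitely many zeros in $|\operatorname{Im}\xi|\le\varepsilon_0$, and none of them is real or purely imaginary. Define $H$ by
\[
\hat H=c_0\,\hat G/(1-\lambda\hat G),
\]
with $c_0>0$ chosen so that $H(0)=1$. Then $H$ is the characteristic function of an even probability density. Hence it is real and continuous, $H(t)<1$ for $t\neq0$, and
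\begin{equation}
\label{eq:char}
|H(t)-H(t')|^2\le2\,(1-H(t-t')).
\end{equation}
Shifting the contour in the inversion formula gives
\[
H(t)=t^{n_0}e^{-b_0t}\left(Q(t)+o(1)\right),\qquad t\to+\infty,
\]
where $b_0>0$ and $Q\not\equiv0$ is a finite real trigonometric sum with nonzero frequencies. Such a sum is almost periodic with mean zero. So there are $c,L_0>0$ such that every interval of length $L_0$ contains a point where $Q\ge c$ and a point where $Q\le-c$.

Fix $r\in(0,1/10)$ such that $H\ge0.99$ on $[-2r,2r]$ and $4r\|Q'\|_\infty<c/2$. Set
\[
4\delta=1-\sup_{|t|\ge r}H(t)>0 .
\]
For large $D$ put $\iota=D^{n_0}e^{-b_0D}$. We can find compact intervals $J_0,J_1\subset[D,D+6L_0+1]$, at distance at least $1$ from each other, and points $d_0^*\in J_0$, $d_1^*\in J_1$, such that
\begin{equation}
\label{eq:wells}
\begin{aligned}
&H\le0&&\text{within $4r$ of the endpoints of $J_0$ and $J_1$},\\
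&H\ge c'\iota&&\text{within $2r$ of $d_0^*$ and $d_1^*$},
\end{aligned}
\end{equation}
with $c'>0$ independent of $D$. As $D\to\infty$,
\begin{equation}
\label{eq:tails}
\sum_{j\ge2}j\sup_{t\ge jD-1}|H(t)|=o(\iota),\qquad
\beta:=\sum_{j\ge1}\sup_{t\ge jD/2-1}|H(t)|\to0 .
\end{equation}
Below, $D$ is large and a number $a$ is large in terms of $D$. Neither depends on the word.

\emph{Step 2: a max--min problem.}
Let $\varphi$ be smooth and convex, with $\varphi=0$ on $(-\infty,0]$ and $0<\varphi'\le1$ on $(0,\infty)$. Put $f(u)=\varphi(a(u-1))$. We shall solve $u=H*f(u)$.

For $s\ge0$ let $\psi(s)=\int_0^s\varphi^{-1}$. Then $\psi(s)\ge s^2/2$. Since $\psi'$ is concave and vanishes at $0$, it grows at most linearly, and
\begin{equation}
\label{eq:psi}
s^2\psi''(s)\le s\psi'(s)\le2\psi(s),\qquad s>0.
\end{equation}
Write $e(\nu)=a^{-1}\int\psi(\nu)$.

Let $w$ be a word of period $N$. A \emph{configuration} consists of $N$-periodic sequences of gaps $d_n\in J_{w_n}$ and of probability densities $\nu_n\in L_2(-r,r)$ with $e(\nu_n)\le0.01$. Choose centres $x_n$ with $x_{n+1}-x_n=d_n$. For $N$-periodic masses $\mu_n\in[1/2,2]$ define
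\begin{gather*}
H_{nl}=\iint H(x_n+t-x_l-s)\,\nu_n(t)\nu_l(s)\,dt\,ds,\\
\Phi(\mu,\nu,d)=\sum_{n=1}^N\Bigl(\frac12\sum_{l\in\ZZ}H_{nl}\mu_n\mu_l-\mu_n-e(\mu_n\nu_n)\Bigr).
\end{gather*}
We have $0.99\le H_{nn}\le1$ and $\sum_{l\ne n}|H_{nl}|\le2\beta$. By \eqref{eq:psi}, the number $e(\mu_n\nu_n)$ lies between $e(\nu_n)/4$ and $4e(\nu_n)$, and its first two derivatives in $\mu_n$ lie in $[0,8e(\nu_n)]$. Thus $\Phi$ is strictly convex in $\mu$, and $\partial\Phi/\partial\mu_n$ is negative at $\mu_n=1/2$ and positive at $\mu_n=2$. So there is a unique minimizer $\mu(\nu,d)$. It is interior, and
\begin{equation}
\label{eq:mass}
|\mu_n-1|\le C\left(1-H_{nn}+e(\nu_n)+\beta\right).
\end{equation}
In the rest of this proof $C$ denotes absolute constants.

Give the densities the weak $L_2$ topology. The set of configurations is compact and, for large $a$, nonempty. The function $\min_\mu\Phi$ is upper semicontinuous on it, so it has a maximizer $(\nu,d)$. Let
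\[
\mu=\mu(\nu,d),\qquad\rho=\sum_n\mu_n\nu_n(\cdot-x_n),\qquad u=H*\rho .
\]
For any other configuration $(\nu',d')$, with $\mu'=\mu(\nu',d')$, we have
\begin{equation}
\label{eq:compare}
\Phi(\mu',\nu',d')\le\Phi(\mu,\nu,d)\le\Phi(\mu',\nu,d).
\end{equation}

\emph{Step 3: properties of every maximizer.}
First, $d_n$ is at distance more than $2r$ from the endpoints of $J_{w_n}$. Otherwise replace it, periodically, by $d^*_{w_n}$. By \eqref{eq:wells}, $H_{n,n+1}$ increases by at least $c'\iota$. For each $j\ge2$, at most $j$ pairs per period with index difference $j$ are affected. By \eqref{eq:tails} their total change is $o(\iota)$. This contradicts \eqref{eq:compare}.

Next, let $\nu^*$ be the uniform density on an interval so short that $\iint H(t-s)\nu^*(t)\nu^*(s)\ge1-\beta$. Take $a$ so large that $e(\nu^*)\le\beta$. Replacing $\nu_n$ by $\nu^*$ in \eqref{eq:compare} gives
\begin{equation}
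\label{eq:conc}
1-H_{nn}+e(\nu_n)\le C\beta .
\end{equation}
In particular $e(\nu_n)<0.01$. Moreover, there is $\xi_n\in[-r,r]$, periodic in $n$, with $\int(1-H(\xi_n-s))\nu_n(s)\,ds\le C\beta$. Put $x_n'=x_n+\xi_n$. From \eqref{eq:char}, \eqref{eq:tails}, \eqref{eq:mass} and \eqref{eq:conc} we obtain
\begin{equation}
\label{eq:shape}
|u(t)-H(t-x_n')|\le C\sqrt\beta\le\delta
\end{equation}
whenever $x_n'$ is a point of the sequence $(x_l')$ nearest to $t$.

Finally, $\rho=f(u)$ almost everywhere on each window $(x_n-r,x_n+r)$. Indeed, let $\tilde\nu\in L_2(-r,r)$ be a probability density. For small $\tau>0$ we may replace $\nu_n$ by $\nu_n+\tau(\tilde\nu-\nu_n)$. By uniqueness, the corresponding minimizing masses tend to $\mu$ as $\tau\to0$. Dividing the difference of the outer terms of \eqref{eq:compare} by $\tau$ and letting $\tau\to0$, we get
\[
\int v\,(\tilde\nu-\nu_n)\le0,\qquad
v(t)=u(x_n+t)-1-a^{-1}\psi'(\mu_n\nu_n(t)).
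\]
The equation $\partial\Phi/\partial\mu_n=0$ says that $\int v\nu_n=0$. Hence $v\le0$, with equality where $\nu_n>0$. This is equivalent to $\rho=f(u)$ on the window.

\emph{Step 4: removal of the windows.}
By \eqref{eq:shape}, $u<1$ outside the intervals $(x_n'-r,x_n'+r)$. By Step~3, $\rho$ also vanishes outside them, and $x_{n+1}'-x_n'\in J_{w_n}$. So the same $\rho$ is described by a configuration with centres $x_n'$. For it, $\Phi$ is the same function of $\mu$ as before, and so it is again a maximizer. Step~3 now gives $\rho=f(u)$ on the new windows. Both sides vanish elsewhere. Therefore $u=H*f(u)$.

Translate so that $x_0'=0$. These solutions are uniformly bounded, and they are equicontinuous because $H\in L_1$. Approximating by periodic words, we obtain for every word a solution that satisfies \eqref{eq:shape}, with $x_0'=0$ and $x_{n+1}'-x_n'\in J_{w_n}$.

Let $V'$ be the inverse of the map $u\mapsto\lambda u+c_0f(u)$, whose derivative lies in $[\lambda,\lambda+c_0a]$. Put $y=\lambda u+c_0f(u)$. Since $H=G*(c_0\delta_0+\lambda H)$, where $\delta_0$ is the Dirac mass, we have $G*y=u=V'(y)$. This is \eqref{eq:K}. By Lemma~\ref{lem:lip}, $y\in C^1$.

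Let $u,\tilde u$ correspond to words $w,\tilde w$, and suppose that $|u-\tilde u|<2\delta$ on $[0,N(D+6L_0+1)]$. By \eqref{eq:shape}, each centre of either solution in this interval is within $r$ of a centre of the other. By induction, $|x_n'-\tilde x_n'|<r$ for $0\le n\le N$, so $w_n=\tilde w_n$ for $0\le n<N$. Remark~\ref{rem:entropy} now gives chaos. In the same way, a reflection that preserves $u$ induces a reflection that preserves $w$. So the periodic motion with word $w^\circ$ has no axis of symmetry.
\end{proof}

\subsection{The regular part of the Green function}
\label{sec:green}

Let $m$ be admissible of order $\sigma$, and for large $\omega$ put $m_\omega(\xi)=m(\omega\xi)/m(\omega)$. As $\omega\to\infty$, $m_\omega\to\xi^\sigma$ locally uniformly on $(0,\infty)$, with locally bounded second derivatives. Hence $m_\omega'(1)\to\sigma$, and $m$ is eventually increasing. For large $\omega$, therefore, $m_\omega-1$ vanishes only at $\pm1$, and these zeros are simple. Define $R_\omega$ by
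\begin{equation}
\label{eq:split}
\frac1{m_\omega(\xi)-1}=\frac{c_\omega}{\xi^2-1}+\hat R_\omega(\xi),\qquad c_\omega=\frac2{m_\omega'(1)} .
\end{equation}
The poles cancel, so Lemma~\ref{lem:mult} applies to $\hat R_\omega$ with $s=\min(\sigma,2)$. The function $R_\omega$ is real and even.

\begin{lemma}
\label{lem:split}
Let $\rho$ be bounded and continuous, and let $z$ be a bounded solution of $z''+z=-c_\omega\rho$. Then $y=z+R_\omega*\rho$ satisfies $m_\omega(D)y-y=\rho$.
\end{lemma}

\begin{proof}
Let $b=(m_\omega-1)/(\xi^2-1)$. For a Schwartz function $\eta$ put $\zeta=b(D)\eta$. By Lemma~\ref{lem:mult}(c), $\zeta$ and its derivatives are integrable, and $(m_\omega(D)-1)\eta=-\zeta''-\zeta$. Therefore
\[
\int y\,(m_\omega(D)-1)\eta=\int\rho\,\bigl(c_\omega\zeta+R_\omega*(m_\omega(D)-1)\eta\bigr)=\int\rho\,\eta,
\]
because $c_\omega b+(m_\omega-1)\hat R_\omega=1$.
\end{proof}

The next lemma is the point at which Newton's equation is singled out.

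\begin{lemma}
\label{lem:newton}
Let $\sigma>1$. Suppose that, along a sequence $\omega\to\infty$, we have $R_\omega(\pi j)=0$ for all $j\in\ZZ$. Then $m$ is a multiple of $\xi^2$.
\end{lemma}

\begin{proof}
The function $\sum_n\hat R_\omega(\xi+2n)$ is continuous and $2$-periodic. Its Fourier coefficients are multiples of the numbers $R_\omega(\pi j)$, so it vanishes. Also $\sum_n((\xi+2n)^2-1)^{-1}=0$, since this series telescopes. By \eqref{eq:split},
\begin{equation}
\label{eq:poisson}
\frac1{1-m_\omega(\xi)}=S_\omega(\xi):=\sum_{n\ne0}\frac1{m_\omega(\xi+2n)-1},\qquad|\xi|\le\tfrac12 .
\end{equation}
On $|x|\ge3/2$ we have $m_\omega(x)/|x|^\sigma\to1$ uniformly, and $|m_\omega^{(j)}(x)|\le C_j|x|^{\sigma-j}$ with constants independent of $\omega$. Hence, for large $\omega$, the functions $S_\omega$ are bounded in $C^3([-\frac12,\frac12])$ and bounded below by a positive constant.

Put $\xi=0$ in \eqref{eq:poisson} and let $\omega\to\infty$. We get
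\[
1=2\sum_{n\ge1}\frac1{(2n)^\sigma-1}.
\]
The right-hand side is strictly decreasing in $\sigma$ and equals $1$ at $\sigma=2$. Thus $\sigma=2$. Next, the identity $m_\omega=1-1/S_\omega$ shows that $m\in C^3(\RR)$ and
\[
|m'''(x)|\le C\,m(\omega)\,\omega^{-3}\le C/\omega,\qquad|x|\le\omega/2 .
\]
So $m'''\equiv0$. Since $m$ is even and $m(0)=0$, the result follows.
\end{proof}

\subsection{Symbolic dynamics near a harmonic oscillator}
\label{sec:coding}

We first show that any nonzero even interaction on $\ZZ$ can store words.

\begin{lemma}
\label{lem:discrete}
Let $\Gamma\in\ell_1(\ZZ)$ be real, even and nonzero. There are an odd integer $\ell\ge1$, a number $\eta_0\in(0,\frac14]$, a function $\mathcal N\in C_c^\infty(\RR)$ and a sequence $s^*$ supported in $[0,\ell/2)$ with the following property. For every word $w$, the sequences $s_j=\sum_iw_is^*_{j-\ell i}$ and $h=\Gamma*s$ satisfy:
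\begin{enumerate}
\item[(a)] $\mathcal N=s_j$ on $[h_j-\eta_0,h_j+\eta_0]$, for every $j$;
\item[(b)] $h_{\ell i}\ge3$ if $w_i=1$;
\item[(c)] $|h_j|\le1/2$, unless $|j-\ell i|\le\ell/20$ for some $i$ with $w_i=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d\ge0$ be the largest index at which $|\Gamma|$ attains its maximum, and let $S=\{0,\dots,6d\}$. On $\RR^S$ consider the linear forms $L_j(s)=\sum_{l\in S}\Gamma_{j-l}s_l$, $j\in\ZZ$. For $j\in S$ the indices $j-l$ cover $[0,3d]$ or $[-3d,0]$, so $L_j\ne0$.

We claim that also $L_j\ne L_{j+n}$ for $j\in S$ and $n\ne0$. Otherwise, by evenness and after changing the sign of $n$ if necessary, $\Gamma_{i+n}=\Gamma_i$ for $0\le i\le3d$. Taking $i=d$ gives $-2d\le n<0$. Taking $i=d-n$ then gives $\Gamma_{d-n}=\Gamma_d$, contrary to the choice of $d$.

By avoiding countably many hyperplanes, we find $s^*\in\RR^S$ such that, with $h^*=\Gamma*s^*$, each $h_j^*$ with $j\in S$ is nonzero and differs from every $h_i^*$ with $i\ne j$. Rescale so that $h_0^*=4$. Since $h_i^*\to0$ as $|i|\to\infty$, there is $\eta_0\in(0,\frac14]$ such that each $h_j^*$ with $j\in S$ is at distance at least $5\eta_0$ from $0$ and from every other $h_i^*$. So there is $\mathcal N\in C_c^\infty$ that equals $s_i^*$ within $2\eta_0$ of $h_i^*$, for every $i\in\ZZ$, and vanishes within $2\eta_0$ of $0$.

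Choose an odd $\ell>12d$ with $\sum_{|l|>\ell/20}|h_l^*|\le\eta_0$. If $\ell i$ is the multiple of $\ell$ nearest to $j$, then $s_j=w_is^*_{j-\ell i}$ and $|h_j-w_ih^*_{j-\ell i}|\le\eta_0$. This gives (a)--(c).
\end{proof}

\begin{theorem}
\label{thm:coding}
Let $m$ be admissible and not a multiple of $\xi^2$. For every sufficiently large $\omega$ there is an odd integer $\ell\ge1$ with the following property. Given $\epsilon>0$, there are $\delta,\delta'\in(0,\epsilon)$ and an even $U_0\in C^\infty(\RR)$ with
\[
\sup_{y\in\RR}|U_0'(y)-m(\omega)y|\le\epsilon
\]
such that, whenever $U\in C^\infty(\RR)$ and $|U'-U_0'|\le\delta'$ on $[-2,2]$, every word $w$ is realized by a $C^1$ motion $y$ of \eqref{eq:m}. Precisely, there is a Lipschitz phase $\theta$ with $\theta(0)=-\pi/2$, $|\theta'-\omega|\le\epsilon$ and $|y-\cos\theta|\le\epsilon$, such that
\begin{enumerate}
\item[(i)] $|y(t)|\ge1+2\delta$ if $\theta(t)=\pi\ell i$ with $w_i=1$;
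\item[(ii)] $|y(t)|\le1+\delta$ if $|\theta(t)-\pi\ell i|>\ell/4$ for all $i$ with $w_i=1$.
\end{enumerate}
These motions are equicontinuous. If $w$ is periodic, so is $y$. If moreover $w$ has odd period and $U$ is even, then $y$ is antiperiodic.
\end{theorem}

\begin{proof}
Fix a large $\omega$. After rescaling time and dividing the equation by $m(\omega)$, we may replace $m$ by $m_\omega$ and take the frequency to be $1$. Write $R=R_\omega$, $c=c_\omega$ and $f(y)=U'(y)-y$. By Lemma~\ref{lem:split}, it suffices to find bounded solutions of
\begin{equation}
\label{eq:system}
y=z+R*\rho,\qquad z''+z=-c\rho,\qquad\rho=f(y).
\end{equation}

\emph{Step 1: the potential.}
Let $r>0$ be a small parameter and $\Lambda(r)=\sup_t\int_{t-r}^{t+r}|R|$. We choose a number $a=a(r)$ and a smooth bounded function $\varphi$, independent of $r$, that vanishes on some half-line $(-\infty,-h_0]$ with $h_0\ge1$.

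\emph{Case I: $\sigma>1$.} Here $R$ is continuous. By Lemmas~\ref{lem:mult} and~\ref{lem:newton}, the even sequence $\Gamma_j=(-1)^jR(\pi j)$ is summable and, for all large $\omega$, nonzero. Take $\ell,\eta_0,\mathcal N,s^*$ from Lemma~\ref{lem:discrete}, and set
\[
a=r,\qquad\varphi(h)=\frac1{2\pi}\int_\RR\mathcal N'(h-\tau^2/2)\,d\tau .
\]
Integration in polar coordinates gives Abel's inversion formula
\begin{equation}
\label{eq:abel}
\int_\RR\varphi(h-\tau^2/2)\,d\tau=\mathcal N(h).
\end{equation}

\emph{Case II: $\sigma\le1$.} By Lemma~\ref{lem:mult}(b), $R$ is positive near $0$, $\Lambda(r)/r\to\infty$, and $\int_0^{r/2}R\ge c_1\Lambda(r)$ for some $c_1>0$ and all small $r$. Set $\ell=1$ and $a=r^2/\Lambda(r)$. Let $\varphi$ be nondecreasing, equal to $0$ on $(-\infty,1]$ and to $\varphi_\infty=12/c_1$ on $[2,\infty)$.

In both cases $r^2\le a\le r$ and $a\Lambda(r)\le Cr^2$ for small $r$. Define
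\[
f_r(y)=a\,\sgn(y)\,\varphi\Bigl(\frac{|y|-1}{r^2}\Bigr),\qquad U_0'(y)=y+f_r(y),\qquad\delta=r^2,\quad\delta'=r^3 .
\]
Thus $|f-f_r|\le r^3$ on $[-2,2]$. All estimates below refer to $r\to0$. They are uniform in $U$, in the word, and in its period.

\emph{Step 2: a fixed point formulation.}
Let $w$ have period $N$. Put $n=\ell N$ if $U$ is even, and $n=2\ell N$ otherwise. We use the phase $\theta$ as independent variable, and the unknown is $g=\rho\,dt/d\theta$.

Let $\varphi_*=1+\sup|\varphi|$, and call $I_j=[j\pi-Mr,j\pi+Mr]$ the $j$th window, where $M\ge2$ will be fixed below. Consider continuous functions $g$ with $g(\theta+n\pi)=(-1)^ng(\theta)$ and
\begin{equation}
\label{eq:size}
|g|\le2\varphi_*a\ \text{ everywhere},\qquad|g|\le2r^3\ \text{ outside the windows}.
\end{equation}
On $[-\pi/2,n\pi-\pi/2]$ put
\[
A^0(\theta)=1+c\int_{-\pi/2}^\theta g(\vartheta)\sin\vartheta\,d\vartheta .
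\]
Let $A$ be the truncation of $A^0$ to $[1-r^{5/2},1+r^{5/2}]$, extended from $[-\pi/2,n\pi-\pi/2)$ with period $n\pi$. It can jump only where $\cos\theta=0$, so $A\cos\theta$ and $A^{-1}\cos\theta$ are Lipschitz. Define the time by
\[
\frac{dt}{d\theta}=1-\frac{c\,g\cos\theta}{A}=1+O(r),\qquad t(-\pi/2)=0 .
\]
As functions of $t$, set
\[
z=A\cos\theta,\qquad\rho=g\,\frac{d\theta}{dt},\qquad y=z+R*\rho .
\]
Each of them is multiplied by $(-1)^n$ under translation by $T=t(n\pi-\pi/2)$. Finally, put
\[
(\mathcal Tg)(\theta)=\frac{f(y)}{1+c\,f(y)A^{-1}\cos\theta},\qquad y=y(t(\theta)).
\]
The function $\mathcal Tg$ has the same periodicity as $g$, and $\mathcal Tg=g$ is equivalent to $\rho=f(y)$.

In the variable $t$, the windows have length at most $3Mr$ and are at distance at least $3$ from each other. The window nearest to a given time contributes at most $CMa\Lambda(r)$ to $R*\rho$. By the decay of $R$, the other windows together contribute at most $CMar$. The rest of the line contributes $O(r^3)$. Hence, for small $r$,
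\begin{equation}
\label{eq:field}
\|R*\rho\|_\infty\le C_1Mr^2,
\end{equation}
with $C_1$ independent of $M$. Fix $M$ with $M^2/3-C_1M\ge h_0$. In Case~I require also that $M>\|s^*\|_\infty$ and $M^2/2>\|\Gamma\|_1\|s^*\|_\infty+1+h_0$.

Outside the windows we then have
\[
|y|\le(1+r^{5/2})\cos(Mr)+C_1Mr^2\le1-h_0r^2,
\]
so $|f(y)|\le r^3$ there. Everywhere, $|f(y)|\le\varphi_*a$. Thus $\mathcal T$ preserves \eqref{eq:size}. In the windows we use the rescaled height, defined for $|\tau|\le M$ and $t=t(j\pi+r\tau)$ by
\begin{equation}
\label{eq:height}
Y_j(\tau)=\frac{(-1)^jy(t)-1}{r^2}=-\frac{\tau^2}2+\frac{(-1)^j(R*\rho)(t)}{r^2}+o(1).
\end{equation}

\emph{Step 3: an invariant convex set in Case I.}
Let $s,h$ be the sequences that Lemma~\ref{lem:discrete} associates with $w$. Put $\mu_j(g)=(-1)^jr^{-2}\int_{I_j}g$. Let $\mathcal C$ consist of those $g$ from Step~2 for which
\[
|\mu_j(g)-s_j|\le\eta_0/\|\Gamma\|_1\quad\text{for all }j.
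\]
This set is closed and convex, and it is nonempty because $M>\|s^*\|_\infty$.

We have $(R*\rho)(t(\theta))=\int R(t(\theta)-t(\vartheta))g(\vartheta)\,d\vartheta$. For $\theta\in I_j$ and $\vartheta\in I_l$,
\[
t(\theta)-t(\vartheta)=(j-l)\pi+O\bigl(r(1+|j-l|)\bigr).
\]
Also $r^{-2}\int_{I_l}|g|\le4M\varphi_*$. The continuity of $R$ and the bound $|R(t)|\le C(1+|t|)^{-1-\varepsilon}$ therefore turn \eqref{eq:height} into
\[
Y_j(\tau)=-\tau^2/2+\tilde h_j+o(1),\qquad\tilde h=\Gamma*\mu(g),\qquad|\tilde h_j-h_j|\le\eta_0 .
\]
By \eqref{eq:abel}, the choice of $M$, and Lemma~\ref{lem:discrete}(a),
\[
\mu_j(\mathcal Tg)=\int_{-M}^M\varphi(Y_j(\tau))\,d\tau+o(1)=\mathcal N(\tilde h_j)+o(1)=s_j+o(1).
\]
So $\mathcal T\mathcal C\subset\mathcal C$ for small $r$. Parts (b) and (c) of the same lemma give (i) and (ii) for every $g\in\mathcal C$, since $\pi\ell/20+Mr<\ell/4$.

\emph{Step 4: an invariant convex set in Case II.}
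Now let $\mathcal C$ consist of those $g$ from Step~2 that satisfy the following conditions. If $w_j=0$, then $|g|\le2r^3$ on $I_j$. If $w_j=1$, then $(-1)^jg\ge-2r^3$ on $I_j$, and $(-1)^jg\ge a\varphi_\infty/2$ on the core $[j\pi-r,j\pi+r]$. Again $\mathcal C$ is nonempty, closed and convex.

On $I_j$, the other windows contribute $O(ar)=o(r^2)$ to $R*\rho$. If $w_j=0$, then \eqref{eq:height} gives $Y_j\le o(1)$. Hence $f_r(y)=0$ and $|\mathcal Tg|\le2r^3$ on $I_j$.

If $w_j=1$, then $(-1)^j\mathcal Tg\ge-2r^3$ on $I_j$, because $\varphi\ge0$. In the variable $t$, the core has length at least $r$, and $(-1)^j\rho\ge a\varphi_\infty/4$ on it. Since $R$ is positive near $0$, at every point of the core we have
\[
(-1)^jR*\rho\ge\frac{a\varphi_\infty}4\int_0^{r/2}R-o(r^2)\ge3r^2-o(r^2).
\]
Thus $Y_j\ge2$ and $(-1)^j\mathcal Tg\ge a\varphi_\infty/2$ on the core. So $\mathcal T\mathcal C\subset\mathcal C$, and (i) and (ii) hold for every $g\in\mathcal C$.

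\emph{Step 5: removal of the truncation.}
For $g\in\mathcal C$ the functions $z$ are uniformly Lipschitz and the functions $\rho$ are uniformly bounded. As $R\in L_1$, the functions $y$ and $\mathcal Tg$ are equicontinuous. By dominated convergence, $\mathcal T$ is continuous in the uniform norm. Schauder's theorem gives a fixed point $g\in\mathcal C$. For it $\rho=f(y)$, and $y$ and $\rho$ are Lipschitz by Lemma~\ref{lem:lip}.

It remains to show that the amplitude does not drift, however long the period is. We use a localized form of the conservation of energy (compare \cite{BakkerScheel}). With primes denoting derivatives in $t$, we claim that
\begin{equation}
\label{eq:energy}
\Bigl|\int_{t_1}^{t_2}\rho z'\,dt\Bigr|\le Cr^3\qquad\text{for all }t_1<t_2 .
\end{equation}
Let $F(y)=\int_0^yf$. Since $\rho z'=F(y)'-\rho\,(R*\rho)'$, for $\chi\in C_c^\infty$ we have
\begin{equation}
\label{eq:identity}
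\int\chi\rho z'=-\int\chi'F(y)-\frac12\iint(\chi(t)-\chi(s))R'(t-s)\rho(t)\rho(s)\,dt\,ds .
\end{equation}
For a kernel that is smooth at $0$, this follows from the oddness of its derivative. In general, cut $R$ off smoothly in a shrinking neighbourhood of $0$. Both $R$ and $tR'$ are then approximated in $L_1$. This suffices, because $\rho'$ is bounded and $\int|\chi(s+\tau)-\chi(s)|\,ds\le|\tau|\,\|\chi'\|_1$.

Take $\chi=\chi_1-\chi_2$, where $\chi_i$ is a translate of a fixed smooth step that rises from $0$ to $1$ on $[t_i,t_i+1]$. Almost everywhere $|z'|\le C(|\sin\theta|+|g|)$, which is $O(r)$ in the windows. So the integral of $|\rho z'|$ over any unit interval is $O(r^3)$. The left-hand side of \eqref{eq:identity} thus differs from the integral in \eqref{eq:energy} by $O(r^3)$. By \eqref{eq:field}, $|y|\le1+Cr^2$, and so $|F(y)|\le Car^2+2r^3\le Cr^3$.

We estimate the double integral for each $\chi_i$ separately. The part in which $s$ or $t$ lies outside the windows is at most $Cr^3\int|\tau R'(\tau)|\,d\tau$. In the remaining part, the segment between $s$ and $t$ must meet $[t_i,t_i+1]$. Pairs $s,t$ in a common window therefore contribute at most $Ca^2r\int|\tau R'(\tau)|\,d\tau$. For $d\ge1$, at most $Cd$ pairs of windows with index difference $d$ are involved, and each contributes at most $Ca^2r^2d^{-2-\varepsilon}$. The total is $O(r^3)$, which proves \eqref{eq:energy}.

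On an interval where $A=A^0$, differentiation of the definitions in Step~2 gives
\[
z'=-A\sin\theta,\qquad z''+z=-c\rho,\qquad(A^2)'=-2c\rho z' .
\]
By \eqref{eq:energy}, $A^2=1+O(r^3)$ up to the first point at which $|A^0-1|=r^{5/2}$. For small $r$ there is consequently no such point, and $A=A^0$ on the whole period. Moreover, $\rho z'$ is $T$-periodic. Applying \eqref{eq:energy} over arbitrarily many periods gives $\int_0^T\rho z'=0$. Hence $A^0$ returns to $1$, $A$ has no jumps, and \eqref{eq:system} holds on $\RR$.

We have $\theta'=1+O(r)$, $y=\cos\theta+O(r^2)$ and $f_r=O(r)$. This proves the theorem for periodic words. For a general word, approximate it by periodic words and pass to a subsequence along which $y$, $z$ and $\theta$ converge locally uniformly. The system \eqref{eq:system} and all the inequalities pass to the limit. By Lemma~\ref{lem:lip}, $y$ is $C^1$ with bounded derivative.
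\end{proof}

\subsection{A characterization of Newton's equation}
\label{sec:rigid}

\begin{theorem}
\label{thm:rigid}
For an admissible symbol $m$ the following are equivalent.
\begin{enumerate}
\item[(a)] $m$ is a multiple of $\xi^2$, that is, \eqref{eq:m} is Newton's equation.
\item[(b)] Equation \eqref{eq:m} is not chaotic for any smooth $U$.
\item[(c)] For every smooth $U$, every periodic motion has an axis of symmetry.
\item[(d)] For every smooth $U$, a $C^1$ motion is determined by $y(0)$ and $y'(0)$.
\end{enumerate}
If \textup{(a)} fails, then a single even polynomial $U$ violates \textup{(b)}, \textup{(c)} and \textup{(d)}. For every large $\omega$, it can be chosen arbitrarily close to $\frac12m(\omega)y^2$ in $C^1([-2,2])$.
\end{theorem}

\begin{proof}
Assume (a). Uniqueness for ordinary differential equations gives (d). It also gives symmetry about every critical point, and hence (c). Every recurrent motion is then constant or periodic. So every ergodic measure on a compact invariant set of motions has zero entropy, and the variational principle gives (b).

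Assume that (a) fails. Apply Theorem~\ref{thm:coding}, and use the Weierstrass theorem to choose an even polynomial $U$ with $U(0)=0$ and $|U'-U_0'|\le\delta'$ on $[-2,2]$. We rescale time so that $\omega=1$, and take $\epsilon\le1/200$.

Let $(y,\theta)$ and $(\tilde y,\tilde\theta)$ realize words $w$ and $\tilde w$. Suppose that $|y-\tilde y|<\delta$ on $[0,2\pi\ell N]$. Then $|\cos\theta-\cos\tilde\theta|<3\epsilon$ there. We claim that $|\theta-\tilde\theta|<1/2$ on this interval. If equality first holds at $t_1$, then $t_1\ge50$, and $0.46\le|\theta-\tilde\theta|\le0.5$ on $[t_1-4,t_1]$. On that interval $(\theta+\tilde\theta)/2$ advances by more than $\pi$. At some point of it, therefore, $|\cos\theta-\cos\tilde\theta|\ge2\sin0.23>3\epsilon$, a contradiction. The claim, together with (i) and (ii), gives $w_i=\tilde w_i$ for $0\le i<N$. By Remark~\ref{rem:entropy}, (b) fails.

Now let $y$ be the periodic motion that realizes $w^\circ$, and measure time in units of $\pi\ell$. By (i) and (ii), the set $\{|y|>1+\delta\}$ consists of nonempty clusters of diameter less than $0.2$. The distances between consecutive clusters are within $0.2$ of $1,2,4,1,2,4,\dots$. No reflection preserves such a set, so (c) fails. Finally, if $t_0$ is a maximum point of this $y$, then $y(t_0+\cdot)$ and $y(t_0-\cdot)$ are distinct motions with the same position and velocity at $0$. So (d) fails.
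\end{proof}

We now return to generalized Caputo derivatives.

\begin{corollary}
\label{cor:B}
Let $k\in C^\infty(0,\infty)$ be nonzero. Suppose that, for some $\alpha,\gamma\in(0,1)$ and all $j\ge0$,
\[
|t^jk^{(j)}(t)|\le C_jt^{-\alpha}\quad(t\le1),\qquad|t^jk^{(j)}(t)|\le C_jt^{-\gamma}\quad(t\ge1).
\]
Let $(p,q)\ne(0,0)$, and assume one of the following:
\begin{enumerate}
\item[(a)] $\lambda_1>0$ and $\lambda_2\ne0$;
\item[(b)] $\lambda_1=0$, $\lambda_2>0$, and $t^\alpha k(t)\to k_0\ne0$ as $t\to0$.
\end{enumerate}
Then, for some even polynomial $U$, the Euler--Lagrange equation of \eqref{eq:LB} is chaotic, has a periodic motion with no axis of symmetry, and has distinct motions with the same position and velocity.
\end{corollary}

\begin{proof}
Put $\tilde k(\xi)=\int_0^\infty k(t)e^{-i\xi t}dt$, so that $\hat\kappa(\xi)=p\tilde k(\xi)+q\tilde k(-\xi)$. Split $k$ dyadically. The piece at scale $2^n$ contributes at most
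\[
C_j2^{n(1-\alpha)}(1+2^n|\xi|)^{-2}\quad(n\le0),\qquad C_j2^{n(1-\gamma)}(1+2^n|\xi|)^{-2}\quad(n>0)
\]
to $|\xi^j\tilde k^{(j)}(\xi)|$. The sum is $O(|\xi|^{\gamma-1})$ for $|\xi|\le1$ and $O(|\xi|^{\alpha-1})$ for $|\xi|\ge1$. Thus $\xi^2|\hat\kappa|^2$ satisfies the bounds of Definition~\ref{def:symbol} with $\sigma=2\alpha<2$, and it is not identically zero. In case (a), $m$ is therefore admissible of order $2$ and is not a multiple of $\xi^2$.

In case (b), as $\xi\to+\infty$,
\[
\xi^{1-\alpha}\tilde k(\xi)=\int_0^\infty\xi^{-\alpha}k(s/\xi)e^{-is}ds\longrightarrow k_0\,\Gamma(1-\alpha)\,e^{-i\pi(1-\alpha)/2}.
\]
Here we use dominated convergence on $(0,L)$, while one integration by parts bounds the integral over $(L,\infty)$ by $C(L^{-\alpha}+\xi^{-\alpha})$. It follows that
\[
m(\xi)/\xi^{2\alpha}\to\lambda_2k_0^2\,\Gamma(1-\alpha)^2\,(p^2+q^2-2pq\cos\pi\alpha)>0 .
\]
So $m$ is admissible of order $2\alpha<2$. In both cases Theorem~\ref{thm:rigid} applies.
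\end{proof}

\section{Illustrative examples}
\label{sec:ex}

\begin{example}[Kernels with finite memory]
Let $k$ be any nonzero function in $L_2(0,L)$, extended by zero. By Theorem~\ref{thm:K}, its coherent integral embedding is chaotic for some uniformly convex potential. With the same potential, every nonconstant solution of Newton's equation is periodic.
\end{example}

\begin{example}[Caputo-type kernels]
Corollary~\ref{cor:B}(b) covers the kernel $t^{-\alpha}/\Gamma(1-\alpha)$, the tempered kernel $t^{-\alpha}e^{-t}$, and the sign-changing kernel $t^{-\alpha}e^{-t}\cos t$. It does so for every parameter set, including the coherent choice $p=q$. By part (a), adding a nonzero multiple of $(B_Py)^2$, however small, to the classical kinetic energy already allows chaos.

For the nonsingular kernel $k(t)=e^{-t}$ and $p=q$, the operator $B_P$ is the antisymmetric integral with kernel $k'$. This case falls under Theorem~\ref{thm:K}.
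\end{example}

\begin{example}[The Riemann--Liouville integral]
Let $k(t)=t^{\alpha-1}/\Gamma(\alpha)$ with $0<\alpha<1$, and let $p=1$, $q=-1$. This kernel is not integrable, but $K_P$ acts on continuous antiperiodic functions by improper integrals. On them, $-K_PK_P$ has symbol $1/m$, where
\[
m(\xi)=\frac{|\xi|^{2\alpha}}{4\sin^2(\pi\alpha/2)} .
\]
Let $U$ be an even potential given by Theorem~\ref{thm:coding} for this $m$. The coherent equation of the Lagrangian $\frac12y^2-U(K_Py)$ is
\[
y+K_PU'(K_Py)=0 .
\]
If $x$ is an antiperiodic motion of $m(D)x=U'(x)$, then $y=-K_PU'(x)$ satisfies $K_Py=x$, and so solves this equation. Hence every word of odd period is realized by $K_Py$ for some antiperiodic solution $y$.
\end{example}

\begin{example}[Other symbols]
The symbols $|\xi|^\sigma$ with $0<\sigma\ne2$, $\sqrt{1+\xi^2}-1$, $\xi\coth\xi-1$, and $\xi^2-\lambda|\xi|$ with $\lambda\ne0$ are all admissible. None is a multiple of $\xi^2$, so for each of them Theorem~\ref{thm:rigid} gives a polynomial potential with chaotic motions.
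\end{example}

\end{document}
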